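# Polynomial-time repair of approximately truthful multi-item auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for learning or optimizing multi-item auctions often return an auction that is only $\varepsilon$-Bayesian incentive compatible ($\varepsilon$-BIC). The fastest general transformation to exact BIC takes time polynomial in the number of types, which is exponential in the number of items. We give a transformation that runs in expected time $\mathrm{poly}(n,m,1/\varepsilon)$ for $n$ additive bidders and $m$ items. It uses only queries to the auction and samples from the priors. A bidder's item values lie in $[0,1]$ and may be arbitrarily correlated. The output is exactly BIC and ex-post individually rational, and it loses $O(m\sqrt{n\varepsilon\log(m/\varepsilon)})$ in revenue and in welfare. For revenue, the exponent of $\varepsilon$ is optimal. The construction adapts an idea from Best-of-$N$ policy evaluation: unknown winning probabilities can be replaced, without bias, by rank statistics of a finite sample pool. The result extends to unit-demand and matroid-constrained bidders.

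## 1 Introduction

An *$\varepsilon$-BIC to BIC transformation* takes an auction in which no bidder gains more than $\varepsilon$ by lying. It returns an auction with almost the same revenue in which no bidder gains anything. Such transformations are needed because sampling and rounding rarely preserve incentives exactly (Cai et al., 2012; Gonczarowski & Weinberg, 2021).

The standard approach is *replica–surrogate matching* (Hartline et al., 2011; Daskalakis & Weinberg, 2012). It (1) matches each bidder to a nearby sampled type and (2) lets that type bid in her place. The efficient version of Cai et al. (2021) runs in time polynomial in the number of types, which, as they note, is exponential in the number $m$ of items. **Can the transformation run in time polynomial in $m$?** There are two obstacles.

***Challenge ①: Reallocating items without enumerating types.*** A bidder's incentives depend on her winning probabilities, and these depend on how all other bidders behave. Matching keeps them fixed by preserving each bidder's entire distribution of reports. In dimension $m$, finding nearby types takes exponentially many samples. ⇒ *We need to control winning probabilities **without** preserving the distribution of reports.*

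***Challenge ②: Removing the last error.*** Monte Carlo estimates and approximate optimizers have errors. Any error in the winning probabilities can violate BIC. ⇒ *We need a correction that cancels these errors **exactly**.*

**We resolve both challenges and answer the question affirmatively.** The construction has two steps.

① **Allocation** (→ Section 4): Schweisthal et al. (2026) evaluate Best-of-$N$ policies without likelihoods. They write the selection probability as a polynomial in score ranks and estimate it without bias from one reusable pool of samples. An auction that gives each item to the highest-scoring bidder is also a Best-of-$N$ rule. We therefore hide each report in a pool of samples and optimize over mixtures of such rules, evaluating each rule by its ranks. The original auction enters only through a convex price function.

② **Correction** (→ Section 5): With a small probability, we run a correction round instead. As in a doubly robust estimator, its contribution cancels the error of the first step in expectation. The resulting winning probabilities are exactly the gradient of a convex function.

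We make three **contributions**. **(1)** We give a transformation whose time, query and sample costs are all polynomial in the number of items (Theorem 5.2). **(2)** We show that it nearly preserves revenue and welfare together, with the optimal exponent of $\varepsilon$ for revenue (Proposition 5.4). **(3)** We extend it to downward-closed constraints that admit efficient linear optimization (Appendix C).

## 2 Related work

**Transformations to exact BIC.** Daskalakis & Weinberg (2012) and Rubinstein & Weinberg (2015) lose $O(\sqrt{nm\varepsilon})$ revenue in our normalization, but need exponential time in general. Cai et al. (2021), building on Dughmi et al. (2017), reduce the time to a polynomial in the total number of types. We replace the number of types by the number of items, and our loss bound is larger by a factor $O(\sqrt{m\log(m/\varepsilon)})$.

Gonczarowski & Weinberg (2021, Open Problem 1) ask for polynomially many *samples* under product priors, with unlimited computation. Our subject is the stronger requirement of polynomial *time*, and we need no product assumption. Conitzer et al. (2020) ask for polynomial time from query and sample access with no welfare loss. For multi-item auctions, we obtain a vanishing welfare loss in general, and no loss when the input is bounded away from full efficiency.

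**Query lower bounds.** Gergatsouli et al. (2019) show that making an arbitrary allocation algorithm BIC, while approximately preserving its welfare, can take exponentially many queries. This holds for a single additive buyer under a downward-closed constraint. Our setting differs in that the constraint is known and the input is approximately truthful. Its utility function is then approximately convex, which we exploit algorithmically. Appendix A credits the further tools we use.

## 3 Problem Setup

There are $n$ bidders and $m$ items. Bidder $i$ has a type $t_i\in[0,1]^m$ drawn from $D_i$, independently across bidders. An allocation $\chi\in\{0,1\}^{n\times m}$ gives each item to at most one bidder. Bidder $i$'s utility is $t_i\cdot\chi_i$ minus her payment.

**Auctions.** An auction $\mathcal A$ is a measurable randomized map from reports to an allocation and payments. Let $X_i(b)\in[0,1]^m$ and $P_i(b)$ be bidder $i$'s *interim* allocation and payment. These are her expected allocation and payment when she reports $b$ and the others are truthful. Write
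$$u_i(t)=t\cdot X_i(t)-P_i(t),\qquad \mathrm{Rev}(\mathcal A)=\sum_i\mathbb E\,P_i(t_i),\qquad \mathrm{Wel}(\mathcal A)=\sum_i\mathbb E\,[t_i\cdot X_i(t_i)].$$

**Incentives.** As in Gonczarowski & Weinberg (2021), $\mathcal A$ is *$\varepsilon$-BIC* if
$$u_i(t)\ \ge\ t\cdot X_i(b)-P_i(b)-\varepsilon\qquad\text{for all } i \text{ and all } t,b\in[0,1]^m. \tag{1}$$
It is *BIC* if (1) holds with $\varepsilon=0$. It is *interim individually rational* (IR) if $u_i\ge0$, and *ex-post IR* if a truthful bidder's realized utility is never negative.

**Input.** We are given an $\varepsilon$-BIC, interim IR auction $\mathcal A$ with payments in $[0,m]$, where $0<\varepsilon\le1/2$. Hence $u_i(0)=0$ and $\mathrm{Rev}(\mathcal A)\le\mathrm{Wel}(\mathcal A)\le m$. After increasing $\varepsilon$ by at most a factor of two, we may assume that $1/\varepsilon$ is an integer. We fix a discount $\theta\in(0,1]$ and set
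$$\Lambda=m\varepsilon\log(m/\varepsilon),\qquad \kappa=\Lambda+2m\varepsilon .$$

**Access.** A query returns one realization of $\mathcal A$ on reports of our choice. We can also sample from each $D_i$. As in Dughmi et al. (2017) and Cai et al. (2021), these samples are part of the new auction's internal randomness, which bidders do not see. Queries, samples, uniform random numbers and elementary operations on reals have unit cost.

> ① **Allocation** (→ Section 4): How can we compute a feasible allocation rule that preserves revenue and whose interim allocation is uniformly close to the gradient of a convex function?
>
> ② **Correction** (→ Section 5): How can we make the interim allocation exactly such a gradient?

## 4 Efficient Allocation by Best-of-$n$ Rules

*Why a direct discount is not enough.* For one bidder, it suffices to discount all prices and let her choose her favorite option. With several bidders, these choices may demand more than the supply. Even for one bidder, finding the favorite option exactly means searching a continuum.

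We first describe the supply constraint through ranks (Section 4.1). We then replace each bidder's menu by a convex price (Section 4.2) and state the guarantees (Section 4.3).

### 4.1 Winning probabilities from ranks

Let $M=\varepsilon^{-2}$, and draw positions $K=(K_1,\dots,K_n)$ uniformly from $[M]^n$. The *pool* $\bar t=(t_{ik})_{i\in[n],k\in[M]}$ holds bidder $i$'s report at position $(i,K_i)$. Every other entry $t_{ik}$ is a fresh sample from $D_i$.

A *rule* $r$ maps position vectors to random feasible allocations. For a fixed rule, define the *weights*
$$w(r)_{ik}=\mathbb E\,[\,r_i(K)\mid K_i=k\,]\in[0,1]^m .$$
Let $\mathcal W$ be the polytope of all weight arrays. It contains $0$ and is closed under setting any block $(i,k)$ to zero.

Given scores $s\in\mathbb R^{n\times M\times m}$, the *Best-of-$n$ rule* $r^s$ gives item $j$ to the bidder with the largest score $s_{iK_ij}$, provided that score is positive. Ties go to the smallest index. Let $\hat F^-_{lj}(y)$ and $\hat F_{lj}(y)$ be the fractions of positions $k$ with $s_{lkj}<y$ and with $s_{lkj}\le y$, respectively.

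**Proposition 4.1 (Pooled weights).**

*(a) The array $w(r^s)$ maximizes $\langle s,x\rangle$ over $x\in\mathcal W$, and*
$$w(r^s)_{ikj}=\mathbf 1\{s_{ikj}>0\}\prod_{l<i}\hat F^-_{lj}(s_{ikj})\prod_{l>i}\hat F_{lj}(s_{ikj}). \tag{2}$$

*(b) Suppose $r$ is chosen using only the pool and independent randomness, and we allocate $r(K)$. If the other bidders are truthful, then for every report of bidder $i$ her expected allocation is exactly $\mathbb E\,w(r)_{iK_i}$.*

All proofs are in Appendix B. If all bidders have the same rank functions, the products in (2) sum over $i$ to $\sum_{l=0}^{n-1}(\hat F^-)^l\hat F^{\,n-1-l}$. This is the density-ratio polynomial of Schweisthal et al. (2026). Part (a) evaluates an average over $M^{n-1}$ opposing profiles by sorting. Part (b) says that this average stays unbiased even when the rule is optimized on the same pool.

### 4.2 Pooled Best-of-$n$ allocation

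**A convex price.** Let $h=\varepsilon/m$ and $G=\{0,h,\dots,1-h\}^m$, so that $\varepsilon\log|G|=\Lambda$. Define
$$Z_i(x)=\sum_{z\in G}\exp\!\Big(\frac{z\cdot x-u_i(z)}{\varepsilon}\Big),\qquad C_i(x)=\varepsilon\log\frac{Z_i(x)}{Z_i(0)} .$$

**Lemma 4.2 (Convex price).** *The function $C_i$ is convex, with $C_i(0)=0$, $\nabla C_i\in[0,1]^m$ and $\nabla^2C_i\preceq(m/\varepsilon)I$. For all $t,x\in[0,1]^m$:*

*(a) $C_i(X_i(t))\le P_i(t)+\Lambda+\varepsilon$.*

*(b) $t\cdot x-C_i(x)\le u_i(t)+\kappa$.*

*(c) For any $\zeta\in(0,1)$, a random vector $g$ with $\mathbb E\|g-\nabla C_i(x)\|_1\le\zeta$ can be computed in time $\mathrm{poly}(n,m,1/\varepsilon,1/\zeta)$.*

By (a), every original option remains available at nearly its original price. By (b), no type finds a much better deal than before. In (c), the accuracy $\zeta$ may be far below $\varepsilon$, although $u_i$ is convex only up to an error of $\varepsilon$.

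**The pooled program.** Set $c_i(x)=(1-\theta)C_i(x)+\frac\varepsilon2\|x\|_2^2$ and
$$J(x)=\sum_{i,k}\big(t_{ik}\cdot x_{ik}-c_i(x_{ik})\big),\qquad V(\bar t)=\max_{x\in\mathcal W}J(x).$$
Let $x^\star$ be the unique maximizer. We approximate it by Frank–Wolfe steps, each of which is a Best-of-$n$ rule.

> **Pooled Best-of-$n$ allocation** (parameters $\alpha,\zeta,T$).
>
> 1. Draw $K$, form the pool, and set $x^0=0$.
> 2. For $\nu=0,\dots,T-1$, compute estimates $g^\nu_{ik}$ of $\nabla C_i(x^\nu_{ik})$ by Lemma 4.2(c), with fresh randomness. Set
> $$s^\nu_{ik}=t_{ik}-(1-\theta)g^\nu_{ik}-\varepsilon x^\nu_{ik},\qquad x^{\nu+1}=(1-\alpha)x^\nu+\alpha\,w(r^{s^\nu}).$$
> 3. Select $\nu$ with probability $\alpha(1-\alpha)^{T-1-\nu}$ and allocate $r^{s^\nu}(K)$. With the remaining probability, allocate nothing.

The reports are never passed to $\mathcal A$, so the procedure is also defined for reports outside $[0,1]^m$. Let $a_i(t)$ be bidder $i$'s interim allocation under it.

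### 4.3 Theoretical guarantees

Write $\mathbb E_{i,t}$ for the expectation when bidder $i$ reports $t\in\mathbb R^m$ and the others are truthful. Define
$$\Psi_i(t)=\mathbb E_{i,t}V(\bar t)-\mathbb E_{i,0}V(\bar t).$$

**Theorem 4.3 (Accuracy, revenue and welfare).** *The function $\Psi_i$ is convex, $\Psi_i(0)=0$, and $\nabla\Psi_i$ is $(1/\varepsilon)$-Lipschitz in the Euclidean norm.*

***(a)** Accuracy. For every $\delta\in(0,1)$, there are parameters for which the allocation runs in time $\mathrm{poly}(n,m,1/\varepsilon,1/\delta)$ and*
$$\|a_i(t)-\nabla\Psi_i(t)\|_\infty\le\delta\qquad\text{for all } i \text{ and all } t\in[-1,2]^m .$$

***(b)** Revenue and welfare.*
$$\sum_i\mathbb E\big[t_i\cdot\nabla\Psi_i(t_i)-\Psi_i(t_i)\big]\ \ge\ (1-\theta)\mathrm{Rev}(\mathcal A)-\frac{2n\kappa}{\theta}+2n\kappa,$$
$$\sum_i\mathbb E\big[t_i\cdot\nabla\Psi_i(t_i)\big]\ \ge\ \mathrm{Wel}(\mathcal A)-\frac{2n\kappa}{\theta}+n\kappa .$$

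Part (b) describes an ideal BIC auction that solves the pooled program exactly. Part (a) says that we can approximate its interim allocation to any inverse-polynomial accuracy, at every report.

## 5 Correcting the Allocation to Exact BIC

### 5.1 The correction term

Set
$$\gamma=\frac{\varepsilon}{nm},\qquad \sigma=\frac{\gamma\varepsilon}{12m},\qquad \delta=\frac{\gamma\sigma^2}{24m^2},$$
and use this $\delta$ in Theorem 4.3. We integrate $a_i$ along rays and smooth the result. Let $\xi$ have independent coordinates with density $\varphi(y)=(1-|y|)_+$, and define
$$f_i(t)=\int_0^1t\cdot a_i(\lambda t)\,d\lambda,\qquad \bar f_i(t)=\mathbb E\,f_i(t+\sigma\xi).$$
For $t\in[0,1]^m$, the target utility and the correction probabilities are
$$\Phi_i(t)=(1-\varepsilon)\big(\bar f_i(t)-\bar f_i(0)\big)+\frac\gamma3\sum_j\Big(t_j+\frac{t_j^2}{2}\Big),$$
$$q_{ij}(t)=\frac{1+t_j}{3}+\frac{1-\varepsilon}{\gamma}\big(\partial_j\bar f_i(t)-a_{ij}(t)\big).$$
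They satisfy the identity
$$\underbrace{(1-\varepsilon)\,a_{ij}(t)}_{\text{plug-in term}}+\underbrace{\gamma\,q_{ij}(t)}_{\text{correction term}}=\partial_j\Phi_i(t). \tag{3}$$

**Proposition 5.1 (Exact correction).** *The function $\Phi_i$ is continuously differentiable and convex on $[0,1]^m$. For every $t\in[0,1]^m$, we have $q_{ij}(t)\in[1/6,5/6]$. A coin with bias exactly $q_{ij}(t)$ can be flipped in expected time $\mathrm{poly}(n,m,1/\varepsilon)$.*

### 5.2 The corrected auction

> **Corrected auction $\mathcal A'$**, on reports $b_1,\dots,b_n$.
>
> *Allocation.* With probability $1-\varepsilon$, run the pooled Best-of-$n$ allocation. Otherwise, choose a pair $(i,j)$ uniformly and give item $j$ to bidder $i$ with probability $q_{ij}(b_i)$. Call the resulting allocation $\chi$.
>
> *Payments.* For each $i$, draw $\lambda$ uniformly from $[0,1]$. Independently simulate the allocation step with report $\lambda b_i$ and sampled opponents, and let $\chi_i'$ be her simulated allocation. Charge her $b_i\cdot\chi_i-b_i\cdot\chi_i'$.

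**Theorem 5.2 (Polynomial-time transformation).** *The auction $\mathcal A'$ is exactly BIC and ex-post IR, and its interim payments are nonnegative. On every profile of reports, its expected running time, including all queries and samples, is $\mathrm{poly}(n,m,1/\varepsilon)$. Moreover,*
$$\mathrm{Rev}(\mathcal A')\ge(1-\theta)\mathrm{Rev}(\mathcal A)-\frac{2n\kappa}\theta,\qquad \mathrm{Wel}(\mathcal A')\ge\mathrm{Wel}(\mathcal A)-\frac{2n\kappa}\theta .$$
*For $\theta=\min\{1,\sqrt{2n\kappa/m}\}$, each of the two losses is at most*
$$L=2\sqrt{2nm\kappa}=O\big(m\sqrt{n\varepsilon\log(m/\varepsilon)}\big).$$

The incentive guarantee has no failure probability. Unrepresentative samples and inaccurate gradient estimates are already averaged into $a_i$, and (3) cancels their effect.

**Corollary 5.3 (No welfare loss).** *Suppose $\mathrm{Wel}(\mathcal A)$ is at least $\Delta$ below the optimal expected welfare, for a known $\Delta\ge L$. Then the transformation can be made to lose no welfare and at most $L+mL/\Delta$ revenue.*

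A square-root dependence on $\varepsilon$ is unavoidable even with unlimited computation. Gains from approximate incentives are studied in detail by Balseiro et al. (2024), and we include a simple example for completeness.

**Proposition 5.4 (Optimal exponent).** *For $\varepsilon\le m/64$, there are a one-bidder prior and an $\varepsilon$-BIC, interim IR auction whose revenue exceeds that of every BIC, interim IR auction by at least $\sqrt{m\varepsilon}/5$.*

**Conclusion.** Approximately truthful multi-item auctions can be made exactly truthful in time polynomial in the number of items. The result has **limitations**. The polynomial has a large degree, (1) must hold on the whole cube, and realized payments can be negative. We do not know whether polynomial time requires the extra factor $\sqrt{m\log(m/\varepsilon)}$ in the loss.

## Appendix A: Extended related work

**Tools from mechanism design.** Hiding a report among samples goes back to Hartline et al. (2011). Dughmi & Xu (2016) solve a program on such a pool for approximate persuasion. The price discount appears in Balcan et al. (2005), where it is attributed to Nisan. Border (1991) and Cai et al. (2012) decompose interim allocations into score-maximizing rules. Dughmi et al. (2017) combine entropy regularization and Bernoulli factories to obtain exact BIC. The convexity criterion is due to Rochet (1987), and the randomized payments follow Archer et al. (2003).

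**Tools from sampling and optimization.** Lemma 4.2(c) adapts the grid walk of Applegate & Kannan (1991). The analysis of inexact Frank–Wolfe steps is standard (Jaggi, 2013). So is estimating the gradient of a smoothed function from its values (Flaxman et al., 2005).

**Other recent reductions.** *Query Lower Bounds for Black-Box Dominant-Strategy Truthful Reductions* (arXiv:2612.35189) concerns a stronger incentive notion. It cites a work titled *Sample-efficient black-box reductions in Bayesian mechanism design with independent items*, which we know only through that citation. Our claim of novelty concerns time and queries.

## Appendix B: Proofs

### B.1 Published results used

**(R1) Isoperimetry** (Lovász & Simonovits, 1993). Let $\mu$ have a log-concave density on a convex body of Euclidean diameter $d_0$. Let $S_1,S_2,S_3$ be a measurable partition of the body with $\mathrm{dist}(S_1,S_2)\ge\rho$. Then $\mu(S_3)\ge(\rho/d_0)\min\{\mu(S_1),\mu(S_2)\}$.

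**(R2) Mixing** (Sinclair & Jerrum, 1989). Consider a finite lazy reversible chain with stationary law $\pi$. Suppose the stationary flow out of every set $S$ is at least $\Gamma\min\{\pi(S),\pi(S^c)\}$. After $N$ steps from any state, the total variation distance to $\pi$ is at most $\pi_{\min}^{-1}(1-\Gamma^2/2)^N$.

**(R3) Linear Bernoulli factory** (Huber, 2016). Let $A>1$ and $\eta\in(0,1)$ be known. From independent flips of a coin with unknown bias $p\le(1-\eta)/A$, one can flip a coin with bias exactly $Ap$, at expected cost $O(A/\eta)$.

### B.2 Proof of Proposition 4.1

(a) For any rule, $\langle s,w(r)\rangle=M\,\mathbb E\sum_i s_{iK_i}\cdot r_i(K)$. The rule $r^s$ maximizes the sum for every value of $K$.

Given $K_i=k$, bidder $i$ wins item $j$ exactly when her score is positive, exceeds the scores of all $l<i$, and is at least the scores of all $l>i$. The positions $K_l$ are independent and uniform, which gives (2).

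(b) Fix bidder $i$'s report and $K_i$. For every value of $K_{-i}$, the remaining entries of the pool are independent with $t_{lk}\sim D_l$. Thus $K_{-i}$ is conditionally independent of $(\bar t,r)$ given $K_i$. Averaging $r_i(K)$ over $K_{-i}$ gives $w(r)_{iK_i}$. ∎

### B.3 Proof of Lemma 4.2

We drop the index $i$. Let $\omega(z)=\exp((z\cdot x-u(z))/\varepsilon)$, and let $\pi$ be the law on $G$ proportional to $\omega$. Then $\nabla C(x)=\mathbb E_\pi z$ and $\nabla^2C(x)=\mathrm{Cov}_\pi(z)/\varepsilon$. This proves the opening claims. Since $u\ge0$ and $u(0)=0$, we also have $1\le Z(0)\le|G|$.

(a) By (1), $z\cdot X(t)-u(z)\le P(t)+\varepsilon$ for every $z\in G$. Hence $C(X(t))\le\varepsilon\log Z(X(t))\le P(t)+\varepsilon+\Lambda$.

(b) Choose $z\in G$ with $z\le t\le z+h\mathbf 1$. Then $t\cdot x\le z\cdot x+\varepsilon$. By (1), $u(t)\ge t\cdot X(z)-P(z)-\varepsilon\ge u(z)-\varepsilon$. Keeping one term of $Z(x)$ gives $C(x)\ge z\cdot x-u(z)-\Lambda$. Therefore $t\cdot x-C(x)\le u(t)+\Lambda+2\varepsilon\le u(t)+\kappa$.

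(c) *Comparison with a log-concave density.* Let $U(y)=\sup_b\{y\cdot X(b)-P(b)\}$. By (1), $u\le U\le u+\varepsilon$ on the cube. The function
$$\psi(y)=\frac{y\cdot x-U(y)}\varepsilon=\frac1\varepsilon\inf_b\big\{y\cdot(x-X(b))+P(b)\big\}$$
is concave and $(1/\varepsilon)$-Lipschitz in the $\ell_1$ norm. The cell $z+[0,h]^m$ has $\ell_1$-diameter $\varepsilon$, so every $y$ in this cell satisfies
$$e^{-2}\omega(z)\le e^{\psi(y)}\le e\,\omega(z). \tag{4}$$

*Conductance.* Consider the lazy Metropolis chain on $G$. It proposes each of the $2m$ moves $z'=z\pm he_j$ with probability $1/(4m)$. It rejects moves that leave $G$ and accepts the others with probability $\min\{1,\omega(z')/\omega(z)\}$.

Fix $S\subseteq G$. Apply (R1) to the density $e^\psi$ on the cube, with $S_1$ the union of the cells of $S$ and $S_3$ its outer $\rho$-neighborhood. As $\rho\to0$, the ratio $\mu(S_3)/\rho$ tends to the integral of $e^\psi$ over the facets separating $S$ from $S^c$. With (4), this gives
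$$e\,h^{m-1}\!\!\sum_{\substack{z\in S,\ z'\in S^c\\ \text{adjacent}}}\!\!\min\{\omega(z),\omega(z')\}\ \ge\ \frac{e^{-2}h^m}{\sqrt m}\min\{\omega(S),\omega(S^c)\}.$$
So (R2) applies with $\Gamma=h/(4e^3m^{3/2})$. Since $|\log\omega|\le m/\varepsilon$, we have $\log(1/\pi_{\min})\le\log|G|+2m/\varepsilon$. A polynomial number $N$ of steps therefore reaches total variation distance $\zeta/(4m)$.

*Noisy evaluations.* At each step, estimate $u(z)$ and $u(z')$ from $R$ fresh queries each, using sampled opponents. Realized utilities lie in $[-m,m]$, so each estimate has expected absolute error at most $m/\sqrt R$. The map $y\mapsto\min\{1,e^y\}$ is 1-Lipschitz. The noisy and exact chains can thus be coupled to disagree with probability at most $2mN/(\varepsilon\sqrt R)$. A polynomial $R$ makes this at most $\zeta/(4m)$.

Let $g$ be the average endpoint of $\lceil m^2/\zeta^2\rceil$ independent runs. In each coordinate, its bias and its standard deviation are both at most $\zeta/(2m)$. Hence $\mathbb E\|g-\nabla C(x)\|_1\le\zeta$. ∎

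### B.4 Proof of Theorem 4.3

The function $V$ is the convex conjugate of an $\varepsilon$-strongly convex function with compact domain $\mathcal W$. It is therefore convex and differentiable, and its gradient $\nabla V=x^\star$ is $(1/\varepsilon)$-Lipschitz. The gradient is bounded, so we may differentiate under the expectation:
$$\nabla\Psi_i(t)=\mathbb E_{i,t}\,x^\star_{iK_i}. \tag{5}$$
The opening claims follow.

**Part (a).** Condition on the pool, and let $d=nMm$. The gradient of $J$ is $(2m/\varepsilon)$-Lipschitz, and $\mathcal W\subseteq[0,1]^d$. Write $w^\nu=w(r^{s^\nu})$ and $e_\nu=\|s^\nu-\nabla J(x^\nu)\|_1$. By Lemma 4.2(c), $\mathbb Ee_\nu\le nM\zeta$.

Proposition 4.1(a) gives $\langle s^\nu,w^\nu-x^\star\rangle\ge0$. Together with the concavity of $J$, this yields
$$\langle\nabla J(x^\nu),w^\nu-x^\nu\rangle\ \ge\ \langle\nabla J(x^\nu),x^\star-x^\nu\rangle-e_\nu\ \ge\ V-J(x^\nu)-e_\nu .$$
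By smoothness, the gap $H_\nu=\mathbb E[V-J(x^\nu)]$ satisfies
$$H_{\nu+1}\le(1-\alpha)H_\nu+\alpha nM\zeta+\alpha^2md/\varepsilon .$$
We have $H_0\le2d$, because $c_i\ge0$ on $[0,1]^m$ and all entries of the pool are at most $2$. Hence
$$H_T\le2d\,e^{-\alpha T}+nM\zeta+\alpha md/\varepsilon .$$
Choose $\zeta$, $\alpha$ and then $T$ so that each term is at most $\varepsilon\delta^2/6$. This can be done with $1/\zeta$, $1/\alpha$ and $T$ polynomial. Strong concavity gives $\frac\varepsilon2\|x^T-x^\star\|_2^2\le V-J(x^T)$, so $\mathbb E\|x^T-x^\star\|_2\le\delta$.

The mixture in step 3 is a rule with weights $x^T$, chosen from the pool and independent randomness. By Proposition 4.1(b), $a_i(t)=\mathbb E_{i,t}\,x^T_{iK_i}$. Comparing with (5) proves (a).

**Part (b).** Let all bidders be truthful. The entries of the pool are then independent samples, and the pool is independent of $K$. Abbreviate $\mathrm{Rev}=\mathrm{Rev}(\mathcal A)$ and $\mathrm{Wel}=\mathrm{Wel}(\mathcal A)$, and set
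$$Q=\frac1M\sum_{i,k}\mathbb E\,C_i(x^\star_{ik}).$$

*Lower bound on $V$.* Let $y\in\mathcal W$ be the weights of the rule that runs $\mathcal A$ on $(t_{1k_1},\dots,t_{nk_n})$ at position vector $(k_1,\dots,k_n)$. Then $\mathbb E[y_{ik}\mid t_{ik}]=X_i(t_{ik})$.

For $n\ge2$, split the opponents' position vectors into orbits under a simultaneous cyclic shift. Each orbit consists of $M$ profiles with disjoint entries. Given $t_{ik}$, each coordinate of an orbit average therefore has variance at most $1/(4M)$. By Jensen's inequality, the same bound holds for $y_{ik}$. Thus
$$\mathbb E\|y_{ik}-X_i(t_{ik})\|_1\le\frac m{2\sqrt M}\le\frac{m\varepsilon}2. \tag{6}$$
For $n=1$, the left side is zero.

The function $C_i$ is 1-Lipschitz in the $\ell_1$ norm, and $\frac\varepsilon2\|y_{ik}\|_2^2\le m\varepsilon/2$. Lemma 4.2(a) and (6) give
$$\mathbb E\,c_i(y_{ik})\le(1-\theta)\mathbb E\,P_i(t_{ik})+\Lambda+\varepsilon+m\varepsilon\le(1-\theta)\mathbb E\,P_i(t_{ik})+\kappa .$$
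Since $V\ge J(y)$,
$$\mathbb EV/M\ \ge\ \mathrm{Wel}-(1-\theta)\mathrm{Rev}-n\kappa . \tag{7}$$

*Upper bound on $V$.* Lemma 4.2(b) gives $t\cdot x-c_i(x)\le u_i(t)+\kappa+\theta C_i(x)$. Since $\sum_i\mathbb Eu_i(t_i)=\mathrm{Wel}-\mathrm{Rev}$,
$$\mathbb EV/M\ \le\ \mathrm{Wel}-\mathrm{Rev}+n\kappa+\theta Q .$$
Combining this with (7) yields
$$Q\ge\mathrm{Rev}-2n\kappa/\theta . \tag{8}$$

*Revenue.* Let $\bar t^{\,0}$ be the pool with entry $(i,K_i)$ replaced by $0$. Setting the same block of $x^\star$ to zero is feasible, so
$$V(\bar t^{\,0})\ge V(\bar t)-t_i\cdot x^\star_{iK_i}+c_i(x^\star_{iK_i}).$$
Take expectations, use (5), and sum over $i$:
$$\sum_i\mathbb E\big[t_i\cdot\nabla\Psi_i(t_i)-\Psi_i(t_i)\big]\ge\sum_i\mathbb E\,c_i(x^\star_{iK_i})\ge(1-\theta)Q .$$
By (8), this is the first claim.

*Welfare.* By (5) and the definition of $J$, we have $\sum_i\mathbb E[t_i\cdot\nabla\Psi_i(t_i)]\ge\mathbb EV/M+(1-\theta)Q$. Substituting (7) and (8) gives the second claim. ∎

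### B.5 Proof of Proposition 5.1

We drop the index $i$. A bar denotes smoothing by $\sigma\xi$.

*Derivatives of a smoothed function.* Let $v$ be bounded and measurable on $[-1,2]^m$. Let $\xi^{(j)}$ be $\xi$ with its $j$th coordinate replaced by an independent uniform variable on $[-1,1]$. We have $\varphi'(y)=-\mathrm{sign}(y)\mathbf 1\{|y|<1\}$ almost everywhere. Differentiating the kernel shows that $\bar v$ is continuously differentiable near $[0,1]^m$, with
$$\partial_j\bar v(t)=\frac2\sigma\,\mathbb E\big[\mathrm{sign}(\xi^{(j)}_j)\,v(t+\sigma\xi^{(j)})\big]. \tag{9}$$
The function $\varphi'$ has total variation $4$ and $L^1$ norm $2$, and $\varphi$ has total variation $2$. Translating the differentiated kernel one coordinate at a time therefore gives
$$|\partial_j\bar v(t)-\partial_j\bar v(t')|\le\frac{4\|v\|_\infty}{\sigma^2}\|t-t'\|_1 . \tag{10}$$

*Convexity.* Take $v=f-\Psi$. Since $\Psi(t)=\int_0^1t\cdot\nabla\Psi(\lambda t)\,d\lambda$, Theorem 4.3(a) gives $\|v\|_\infty\le2m\delta$. By (10),
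$$(\nabla\bar v(t)-\nabla\bar v(t'))\cdot(t-t')\ \ge\ -\frac{8m\delta}{\sigma^2}\|t-t'\|_1^2\ \ge\ -\frac\gamma3\|t-t'\|_2^2 .$$
Now $\bar f=\bar\Psi+\bar v$, and $\bar\Psi$ is convex. The quadratic term of $\Phi$ contributes $\frac\gamma3\|t-t'\|_2^2$. Hence $\nabla\Phi$ is monotone, and $\Phi$ is convex.

*Range.* By (9), the Lipschitz bound on $\nabla\Psi$, and Theorem 4.3(a),
$$|\partial_j\bar f-a_j|\le|\partial_j\bar v|+|\partial_j\bar\Psi-\partial_j\Psi|+|\partial_j\Psi-a_j|\le\frac{4m\delta}\sigma+\frac{\sigma\sqrt m}\varepsilon+\delta .$$
The middle term is at most $\gamma/12$. The other two sum to at most $5\gamma\sigma/24\le\gamma/12$. So $q_j(t)$ is within $1/6$ of $(1+t_j)/3\in[1/3,2/3]$.

*Exact coin.* Let $\hat a(b)\in\{0,1\}^m$ be the bidder's allocation in a fresh simulation of the pooled Best-of-$n$ allocation, with report $b$ and sampled opponents. Draw $\lambda$ uniformly from $[0,1]$, put $y=t+\sigma\xi^{(j)}$, and set
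$$Y=\frac{1+t_j}3+\frac{1-\varepsilon}\gamma\Big(\frac2\sigma\,\mathrm{sign}(\xi^{(j)}_j)\;y\cdot\hat a(\lambda y)-\hat a_j(t)\Big).$$
By (9), $\mathbb EY=q:=q_j(t)$. Also $|Y|\le B:=6m/(\gamma\sigma)$. We build the coin in three steps.

1. Draw $Y$ and flip a coin with bias $(B-Y)/(2B)$. Its overall bias is $(B-q)/(2B)$.
2. Apply (R3) with $A=2$ and $\eta=1/(6B)$ to obtain bias $1-q/B$. The complement has bias $q/B$.
3. Apply (R3) to that coin with $A=B$ and $\eta=1/6$ to obtain bias $q$.

Both uses of (R3) are valid because $q\in[1/6,5/6]$. By Wald's identity, the expected number of draws of $Y$ is $O(B^2)$. Each draw takes polynomial time. ∎

### B.6 Proof of Theorem 5.2

*Incentives.* The correction round selects a given pair $(i,j)$ with probability $\gamma$. By (3), the interim allocation for report $b$ is $\nabla\Phi_i(b)$. Since $\Phi_i(0)=0$, the interim payment is
$$b\cdot\nabla\Phi_i(b)-\int_0^1b\cdot\nabla\Phi_i(\lambda b)\,d\lambda=b\cdot\nabla\Phi_i(b)-\Phi_i(b). \tag{11}$$
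It is nonnegative by convexity. A bidder of type $t$ who reports $b$ has interim utility
$$\Phi_i(b)+(t-b)\cdot\nabla\Phi_i(b)\le\Phi_i(t),$$
with equality at $b=t$. So $\mathcal A'$ is BIC. A truthful bidder's realized utility is $t\cdot\chi_i'\ge0$.

*Time.* The allocation step runs $n+1$ times, and $1/\delta$ is polynomial. Theorem 4.3(a) and Proposition 5.1 bound the cost of each run.

*Revenue and welfare.* By (3), $\partial_j\Phi_i-a_{ij}\in[-\varepsilon,\gamma]$. Hence $\|\nabla\Phi_i-\nabla\Psi_i\|_\infty\le\varepsilon+\delta\le2\varepsilon$ on the cube. Replacing $\Psi_i$ by $\Phi_i$ changes a bidder's interim value by at most $2m\varepsilon\le\kappa$. By (11), it changes her interim payment by at most $4m\varepsilon\le2\kappa$. Theorem 4.3(b) now gives both inequalities.

If $2n\kappa\le m$, the stated $\theta$ gives a loss of at most $\theta m+2n\kappa/\theta=L$. Otherwise $L\ge m$, and the bound is trivial. ∎

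### B.7 Proof of Corollary 5.3

With probability $\beta=L/\Delta$, sell each item by a second-price auction, which maximizes welfare. Otherwise run $\mathcal A'$. The mixture is BIC and ex-post IR. Its welfare is at least
$$(1-\beta)(\mathrm{Wel}(\mathcal A)-L)+\beta(\mathrm{Wel}(\mathcal A)+\Delta)\ge\mathrm{Wel}(\mathcal A).$$
Its revenue is at least $(1-\beta)(\mathrm{Rev}(\mathcal A)-L)\ge\mathrm{Rev}(\mathcal A)-L-\beta m$. ∎

### B.8 Proof of Proposition 5.4

Let all items have the same value $v\in[1/2,1]$, with $\Pr(v\ge p)=1/(2p)$ for $p\in[1/2,1]$. This is a single-parameter problem, so a posted price is optimal. The optimal revenue is $m/2$.

For $p\in[1/2,1]$, let option $p$ give all items with probability $2p-1$ and charge $m(p^2-1/4)$. A type in the cube with average value $v$ gets utility
$$m\big[(v-1/2)^2-(v-p)^2\big]$$
from this option. Assigning $p=\max\{v,1/2\}$ is BIC and interim IR. It is equivalent to a bundle price drawn uniformly from $[m/2,m]$, so it earns $m/2$.

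Now let $\tau=\sqrt{\varepsilon/m}\le1/8$, and assign $p=v+\tau$ instead whenever $v\in[5/8,7/8]$. These types lose exactly $m\tau^2=\varepsilon$ relative to their best option, and their utility stays nonnegative. Each pays at least $m\tau$ more. They have probability $4/5-4/7>1/5$, so revenue rises by at least $\sqrt{m\varepsilon}/5$. ∎

## Appendix C: Extension to other feasibility constraints

Let $\mathcal X\subseteq\{0,1\}^{n\times m}$ be a downward-closed set of allocations that give each item to at most one bidder. Assume that $\mathcal X$ contains every allocation of a single item, and that linear functions can be maximized over $\mathcal X$ in polynomial time. Examples are matchings, which model unit-demand bidders, and a matroid constraint for each bidder.

**Theorem C.1.** *If $\mathcal A$ allocates within $\mathcal X$, then Theorem 5.2 holds for an auction $\mathcal A'$ that also allocates within $\mathcal X$.*

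*Proof.* Let $M$ be a prime between $M_0=\max\{n,\varepsilon^{-2}\}$ and $2M_0$. Set $K_i=I+iI'\bmod M$, where $I$ and $I'$ are independent and uniform modulo $M$. Each $K_i$ is uniform, and $K$ takes at most $M^2$ values.

Rules now take values in $\mathcal X$. Define $r^s(K)$ as a maximizer of $\sum_is_{iK_i}\cdot\chi_i$ over $\chi\in\mathcal X$. The earlier proofs use the constraint and the law of $K$ in five places.

1. *Linear optimization.* The array $w(r^s)$ still maximizes $\langle s,\cdot\rangle$ over $\mathcal W$. In place of (2), we compute it by enumerating the values of $K$.
2. *Unbiasedness.* Given $K_i$, the law of the pool does not depend on $K_{-i}$. So Proposition 4.1(b) holds.
3. *Sampling error.* Given $K_i=k$, we have $K_l=k+(l-i)I'$. As $I'$ varies, each position of each opponent occurs exactly once. So $y_{ik}$ is an average of $M$ terms that are independent given $t_{ik}$, and (6) holds.
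4. *Removing a bidder.* Since $\mathcal X$ is downward closed, $\mathcal W$ contains $0$ and is closed under setting a block to zero.
5. *Correction.* The correction round allocates at most one item, which is feasible.

All other steps are unchanged. ∎
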